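# How Accurate Can a Dependency Metric Be? Lower Bounds for Correlation-Induced Leakage in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy (LDP), releasing one attribute leaks information about the attributes correlated with it. The recent Dependency Triad (DT) bounds this correlation-induced privacy leakage (CPL) for an $a\times b$ conditional distribution known up to entry-wise errors. It needs $O(a^2b^{3.5})$ precomputation, and its ratio to the true worst-case leakage is unbounded. We ask how accurate any metric for pairwise CPL can be.

Exactness is out of reach. With two rows and any constant relative error, the leakage curve can have $2^{\Omega(b/\log b)}$ pieces. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size summary answers exact queries in polynomial time, however long the precomputation. In contrast, we achieve ratio $1+\eta$ in time $\tilde O(a^2b)$, and ratio $2+\eta$ in one pass and time $\tilde O(ab)$. Here, $\tilde O$ hides polynomial factors in $1/\eta$ and the bit length. The constant 2 is optimal: any smaller constant ratio needs $\Omega(a)$ memory with a constant number of passes and, under the Orthogonal Vectors Conjecture, $a^{2-o(1)}$ time. Finally, the largest safe privacy budget has an efficient approximation scheme, but no fully polynomial one unless $\mathrm P=\mathrm{NP}$.

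## I. Introduction

A user record usually has several correlated attributes. If one of them, $\hat X$, is released by an $\varepsilon$-LDP mechanism, the output also reveals something about another, $X_k$. A collector who knows the table $P(\hat X\mid X_k)$ can compute this leakage and choose $\varepsilon$ accordingly [2], [3].

In practice the table is only estimated. Jayawardana, Ulukus, Ding and Thilakarathna [1] therefore allow an error in every entry. They observe that the natural solvers for the resulting problem take exponential time. They propose DT, three precomputed numbers that bound the leakage at every budget. Their study proves neither a lower bound nor an approximation ratio.

**Problem Statement -** Three questions remain open.

- **Q1.** Can offline precomputation deliver the exact leakage under uncertainty?
- **Q2.** What accuracy is possible, and must all $a^2$ pairs of rows be compared?
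- **Q3.** Does an accurate leakage estimate yield an accurate privacy budget?

**Our Contributions -**

- We answer Q1 negatively (Theorem IV.2). The bound on the number of pieces is unconditional, and the bound for arbitrary summaries assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Both hold inside any prescribed interval of budgets.
- For Q2, we give the two metrics in Table I (Theorem V.1). We show that ratio 2 is a sharp threshold for low-memory precomputation and, under the Orthogonal Vectors Conjecture, for subquadratic time (Theorem V.2).
- For Q3, the leakage has a fully polynomial-time approximation scheme (FPTAS), while the budget has none unless $\mathrm P=\mathrm{NP}$. The budget can be found within a factor $1-\eta$ in time $2^{O(1/\eta)}$ times a polynomial (Theorem VI.1).

**Table I.** Methods for pairwise CPL.

| Method | Uncertainty | Time | Worst-case ratio |
|---|---|---|---|
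| HCC-2 [2] | No | $O(a^2b\log b)$ per budget | 1 |
| LTM [3] | No | At least quadratic in $a$, once | 1 |
| DT [1] | Yes | $O(a^2b^{3.5})$, once | Unbounded |
| Theorem V.1(a) | Yes | $\tilde O(a^2b)$, once | $1+\eta$ |
| Theorem V.1(b) | Yes | $\tilde O(ab)$, once | $2+\eta$ |

**Paper Structure -** Section II fixes the model, and Section III explains the difficulties. Sections IV–VI answer Q1–Q3. Section VII covers related work, and Section VIII concludes. Complete proofs are in the appendices.

## II. Preliminaries

### A. Leakage Under Uncertainty

Let $X_k$ and $\hat X$ have $a\ge2$ and $b\ge2$ values. An *input* consists of a row-stochastic $a\times b$ table $P_K$ and a matrix $\Delta$ with entries in $[0,1]$. A row-stochastic table $P$ is *admissible* if $|P-P_K|\le\Delta$ entry-wise. All input entries are multiples of $1/Q$, and $\omega=\log(abQ)$.

For a vector $v$, write $v(S)=\sum_{i\in S}v_i$. Put $t=e^\varepsilon-1$ and $\tau=1/t$. Budgets are specified by a rational $t$. Following [1], [2], the worst-case CPL over all $\varepsilon$-LDP mechanisms and admissible tables is

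$$L(\varepsilon)=\max_{P}\ \max_{x\ne x'}\ \max_{S\subseteq[b]}\ \ln\frac{1+tP_x(S)}{1+tP_{x'}(S)} .$$

### B. Dependency Metrics

A *dependency metric* precomputes a summary of the input and then derives an estimate $\hat L(\varepsilon)$ from the summary and the budget. It has *ratio* $\rho$ if $L\le\hat L\le\rho L$ for all inputs and budgets. The notation $\tilde O$ hides factors polynomial in $\omega/\eta$.

## III. Motivation

### A. The Ratio of DT Is Unbounded

Take $\Delta=0$ and the rows $(\frac{1+\phi}2,\frac{1-\phi}2)$ and $(\frac{1-\phi}2,\frac{1+\phi}2)$. Add a third column with masses $\xi$ and $\xi^2$, and rescale the other entries. As $\xi\to0$, the DT parameters satisfy $\alpha\to\infty$, $e^\beta\to1/(1-\phi)$ and $\delta=0$. The DT estimate tends to $\ln(1+t\phi)$, whereas

$$L\to\ln\Big(1+\frac{t\phi}{1+t(1-\phi)/2}\Big).$$

Letting $\phi\to0$ gives the ratio $(e^\varepsilon+1)/2$. This exceeds 10 at $\varepsilon=3$.

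### B. Uncertainty Creates Two Knapsack Constraints

Let $h,h'$ be an ordered pair of distinct rows of $P_K$. The admissible versions of $h$ are the probability vectors between $l=(h-\Delta_x)^+$ and $u=h+\Delta_x$. Put $w=u-l$ and $r=1-l([b])$. Define $l',u',w'$ likewise for $h'$, and put $r'=u'([b])-1$.

The largest mass of $S$ in the first row and its smallest mass in the second are

$$\begin{aligned}A(S)&=\min\{u(S),\,1-l(S^c)\}=u(S)-(w(S)-r)^+,\\ B(S)&=\max\{l'(S),\,1-u'(S^c)\}=l'(S)+(w'(S)-r')^+ .\end{aligned}\tag{1}$$

Indeed, the masses of $S$ and $S^c$ range over intervals and are coupled only by summing to one.

Let $\mathcal P$ collect the points $(A(S),B(S))$ over all ordered pairs and all $S$. Rows vary independently, so

$$F(\varepsilon):=e^{L(\varepsilon)}-1=\max_{(A,B)\in\mathcal P}\frac{A-B}{\tau+B}.\tag{2}$$

The *number of pieces* of $L$ on an interval is the least number of points of $\mathcal P$ that suffice in (2) throughout that interval.

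For $\lambda>1$, define $E(\lambda)=\max_{\mathcal P}(A-\lambda B)\ge0$. Clearing denominators shows that

$$L(\varepsilon)-\ln\lambda\quad\text{has the same sign as}\quad tE(\lambda)-(\lambda-1).\tag{3}$$

With $v=u-\lambda l'$, equation (1) gives

$$A(S)-\lambda B(S)=v(S)-(w(S)-r)^+-\lambda\,(w'(S)-r')^+ .\tag{4}$$

This is a knapsack problem with two soft capacities.

## IV. Limits of Exact Metrics

### A. Encoding an Equation in the Uncertainty

We use the two capacities to enforce an integer equation. The leakage threshold $\lambda$ then selects among its solutions.

**Lemma IV.1.** *Fix rationals $\lambda_0>1$, $\nu\in(0,1]$ and $\kappa\in\{0,\frac12\}$, and a sufficiently small rational constant $\zeta>0$. Let $y,c,d\in\mathbb Z^m$, $y^*\in\mathbb Z$ and an integer $Z\ge0$ be given, all bounded in absolute value by $H\ge2$. Put $\mathcal R=\{R\subseteq[m]:y(R)=y^*\}$. In polynomial time one can construct, with $O(\log(mH))$-bit numbers,*

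- *a two-row input with $b=2m+3$ and $\Delta\le\nu P_K$,*
- *positive rationals $\pi,\psi,\psi'$ with $(m+1)\pi\le\zeta$, and*
- *a decreasing affine map $z\mapsto\lambda_z$ from $[0,Z]$ into $[\lambda_0-\zeta,\lambda_0]$ that starts at $\lambda_0$,*

*with the following properties.*

*(i) If $\mathcal R\ne\emptyset$, then for every real $z\in[0,Z]$,*

$$E(\lambda_z)=\kappa+(m+1)\pi+\psi'z+\psi\max_{R\in\mathcal R}\big(c(R)+z\,d(R)\big)\ \in[\kappa,\kappa+\zeta].$$

*(ii) If $\mathcal R=\emptyset$ and $c=d=0$, then $E(\lambda_0)\le\kappa+m\pi$.*

The proof is in Appendix A.

### B. Precomputation Does Not Help

Without uncertainty, a two-row curve has $O(b)$ pieces, because the optimal sets are prefixes of the likelihood-ratio order [2], [3]. Any constant relative error destroys this structure.

**Theorem IV.2.** *Fix a rational $\nu\in(0,1]$ and a nonempty open interval $I$ of positive budgets. Consider two-row inputs with $\Delta\le\nu P_K$.*

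*(a) For every fixed rational $t>0$, computing $e^{L}$ is NP-hard, even if $\Delta=\nu P_K$.*

*(b) For infinitely many $b$, some input with $\omega=O(b)$ has $2^{\Omega(b/\log b)}$ pieces on $I$.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there are no polynomial-size summaries from which "$L(\varepsilon)\ge\ln\lambda$" can be decided in polynomial time for $\varepsilon\in I$ and rational $\lambda$. This holds with unlimited precomputation.*

A two-row curve has at most $2^{b+1}$ pieces, so the exponent in (b) is optimal up to a logarithmic factor.

*Proof sketch.* Part (a) reduces from Partition. For the others, the equation encodes a circuit that reads an integer $j$, squares it and tests it. The budget selects $z$, and the optimum maximizes $2zj-j^2$ over the accepted $j$. The complete proof is in Appendix B.

## V. Approximate Metrics and the Threshold at Two

### A. Achievable Ratios

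**Theorem V.1.** *Let $\eta\in(0,1]$. The following deterministic metrics exist for arbitrary $\Delta$. Each stores $O(\omega/\eta)$ points and answers a query by scanning them.*

*(a) Ratio $1+\eta$ with precomputation time $\tilde O(a^2b)$. Moreover, the maximum $\hat F$ of (2) over the stored points satisfies $\hat F\le F\le(1+\eta)\hat F$ at every budget.*

*(b) Ratio $2+\eta$ with precomputation time $\tilde O(ab)$, one pass over the rows, and $\tilde O(b)$ memory.*

*Proof sketch.* We keep a few sets that approximate eight nonnegative sums and never worsen a ninth. The difference $A-B$ involves cancellation, which we bound using the leakage in the opposite direction. For (b), we compare every row with the first. The complete proof is in Appendix C.

### B. Ratios Below Two

The *Orthogonal Vectors Conjecture* (OVC) concerns deciding whether two families of $n$ subsets of $[C\log n]$ contain a disjoint pair, one set from each family. It asserts that for every $\xi>0$ there is a $C$ for which this cannot be done in time $O(n^{2-\xi})$.

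**Theorem V.2.** *Fix $0<\ell_1<\ell_2<2\ell_1$. Consider distinguishing $L(\varepsilon)\le\ell_1$ from $L(\varepsilon)\ge\ell_2$ when $\Delta=0$ and $\omega=O(\log a)$.*

*(a) Every randomized algorithm with error at most $1/3$ and $O(1)$ passes over the rows needs $\Omega(a)$ bits of memory. This holds with $b=O(\log a)$ and a constant budget depending on $\ell_1,\ell_2$.*

*(b) Under OVC, no deterministic algorithm runs in time $O(a^{2-\xi})$ for any $\xi>0$. This holds with $b=O(\log^2a)$ and $\varepsilon=O(\log\log a)$.*

A metric with constant ratio $\rho<2$ solves this problem for $\ell_1=1$ and $\rho<\ell_2<2$. Both bounds therefore apply to its precomputation followed by one query.

*Proof sketch.* Some rows raise a common baseline on a set, and others lower it on a set. The log-likelihood ratio doubles exactly where two such sets meet. The complete proof is in Appendix D.

## VI. Privacy Budget Calibration

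Calibration is the inverse problem. By (3), the largest budget whose leakage is at most $\ln\lambda$ is

$$\varepsilon^*=\ln\Big(1+\frac{\lambda-1}{E(\lambda)}\Big),\tag{5}$$

which is infinite if $E(\lambda)=0$. An *$\eta$-calibration* is a budget in $[(1-\eta)\varepsilon^*,\varepsilon^*]$. Let $N$ be the input length, including $\lambda$ and $\eta$.

**Theorem VI.1.**

*(a) Fix rationals $\lambda>1$ and $\nu\in(0,1]$. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $\eta$-calibration in time $\mathrm{poly}(N,1/\eta)$, even for two rows with $\Delta\le\nu P_K$.*

*(b) For arbitrary inputs, a budget in $[\varepsilon^*-\ln3,\varepsilon^*]$ can be found in polynomial time. An $\eta$-calibration can be found in time $2^{O(1/\eta)}\mathrm{poly}(N)$.*

*Proof sketch.* The leakage curve can be almost flat at the target, so its inverse exposes the knapsack optimum in (4). For (b), a linear program handles large budgets and Theorem V.1 handles small ones. The complete proof is in Appendix E.

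## VII. Related Work

### A. CPL Computation

Exact algorithms for a known table appear in [2], [3]. The uncertain problem studied here is from [1]. Robust LDP [4] designs mechanisms for a set of priors, whereas we evaluate the worst mechanism of a given budget. Equation (1) is standard for probability intervals [5]. To our knowledge, no earlier work gives hardness results or approximation schemes for the problem of [1].

### B. Origins of the Techniques

Enforcing an equation through two opposed capacities is classical for two-dimensional knapsack [6]. Lemma IV.1 realizes this idea with normalized rows, symmetric errors and leakage in both directions. Superpolynomially many breakpoints occur in parametric integer programming [7], and the parabola construction appears for 0/1 polytopes in [8]. Hardness despite preprocessing follows the approach of [9].

Our algorithms use approximate Pareto sets [10] with one exact coordinate [11], and the rounding argument of [12]. Related diameter lower bounds are known for Euclidean streams [13] and, at factor two, for product metrics [14].

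The Exponential Time Hypothesis and its strong form have recently been reported refuted (see the overview in [15]), and we use neither. To our knowledge OVC remains open. Only Theorem V.2(b) depends on it.

## VIII. Conclusion

DT can be improved from an unbounded ratio to $1+\eta$, or to $2+\eta$ in near-linear time, at the cost of a larger summary. Under the stated assumptions, the improvement stops there: exact metrics do not exist, and ratios below two need quadratic time.

**Limitations and Future Work -** Our results concern pairwise CPL, not the total leakage from several attributes. The polynomial hidden in Theorem V.1 has high degree, and we report no experiments. The hard calibration instances have optimal budgets that grow with the input, which Appendix E shows is necessary. We do not determine the best time or memory for ratios below two at a fixed small budget.

## Appendix A. Proof of Lemma IV.1

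**Construction.** Put $n=2m+1$ and $k=m+1$, and pad $y,c,d$ with zeros to length $n$. Define

$$M=2\Big(|y^*|+\sum_i|y_i|\Big)+1,\qquad D=1+\max_i|c_i|+\max_i|d_i|,$$

$$\mu=\frac\zeta n,\quad \sigma=\frac{\zeta\mu}M,\quad \pi=\frac\sigma{2n},\quad \gamma=\frac\zeta D,\quad \psi=\frac{\zeta\pi}{4nD(Z+1)},\quad \psi'=\frac{k\psi}\gamma .$$

Let $\lambda_z=\lambda_0-\psi z/(\mu\gamma)$, which lies in $[\lambda_0-\zeta,\lambda_0]$.

The columns are $1,\dots,n$ and two more, called $0$ and $*$. For $i\in[n]$, set

$$l'_i=\mu(1+\gamma d_i),\quad u_i=\lambda_0l'_i+\pi+\psi c_i,\quad w_i=\sigma(M+y_i),\quad w'_i=\sigma(M-y_i).$$

The first row has $h_i=u_i-w_i/2$ with error $w_i/2$. The second has $h'_i=l'_i+w'_i/2$ with error $w'_i/2$.

Column $*$ has $h_*=\kappa$, $h'_*=0$ and no error. Column $0$ takes the remaining mass of each row. Its errors are $\sigma(M/2+y^*-y([n])/2)$ in the first row and $\sigma(M/2-y^*+y([n])/2)$ in the second. Both lie in $[0,\sigma M]$.

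Within these errors, an entry in a column $i\in[n]$ is $\mu(\lambda_0+O(\zeta))$ in the first row and $\mu(1+O(\zeta))$ in the second. The entries in column $0$ are $1-\kappa+O(\zeta)$ and $1+O(\zeta)$. The implied constants depend only on $\lambda_0$. Hence, for small $\zeta$, the table is stochastic and $\Delta\le\nu P_K$.

No interval is truncated at zero, so $r$ and $r'$ are the total errors of the two rows:

$$r=\sigma(Mk+y^*),\qquad r'=\sigma(Mk-y^*).$$

**Only one direction matters.** Let $\lambda=\lambda_z$, and let $G,G'$ be admissible rows. For small $\zeta$, we have $G'_i\le\lambda G_i$ on $[n]\cup\{*\}$, and $G'_0\le1\le\lambda G_0+\kappa$. The ordered pair $(h',h)$ thus contributes at most $\kappa$ to $E(\lambda)$.

For the pair $(h,h')$, column $*$ adds $\kappa$ to (4) without penalty. Column $0$ has $v_0\le0$ and can be omitted. Therefore $E(\lambda)=\kappa+\max_{S\subseteq[n]}f(S)$, where $f$ is the expression (4).

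**The optimum.** For $i\in[n]$,

$$v_i=\pi+\psi(c_i+zd_i+z/\gamma),\qquad\text{so}\qquad|v_i-\pi|\le\frac\pi{2n}.$$

The two excess weights are

$$w(S)-r=\sigma\big(M(|S|-k)+y(S)-y^*\big),\qquad w'(S)-r'=\sigma\big(M(|S|-k)-y(S)+y^*\big).$$

If either is positive, it is at least $\sigma$, and $f(S)\le(n+\frac12)\pi-\sigma<0$.

Otherwise $f(S)=v(S)$, and adding the two inequalities gives $|S|\le k$. If $|S|=k$, they force $y(S)=y^*$. Conversely, every $R\in\mathcal R$ extends by padding columns to an unpenalized set of size $k$.

Since $(k-1)(1+\frac1{2n})<k(1-\frac1{2n})$, every such set beats every smaller set. Summing the $v_i$ gives the formula in (i), and $0\le\max f\le\sigma\le\zeta$. In case (ii), all $v_i$ equal $\pi$ and unpenalized sets have at most $m$ elements. ∎

## Appendix B. Proof of Theorem IV.2

**(a)** Normalize a Partition instance to a probability vector $h$. Use $h$ for both rows, with errors $\nu h$. For $s=h(S)$, equation (1) gives $A=s+\nu\min(s,1-s)$ and $B=s-\nu\min(s,1-s)$.

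The fraction in (2) increases strictly in $s$ on $[0,\frac12]$ and decreases strictly on $[\frac12,1]$. Hence $F=\nu/(\tau+(1-\nu)/2)$ exactly when a partition exists.

**Encoding a circuit.** Take a NAND circuit whose inputs are a $g$-bit integer $j$ and possibly a witness. Let it compute the bits of $j^2$ and an acceptance bit.

For Boolean variables, $x_3=\mathrm{NAND}(x_1,x_2)$ holds exactly when $x_1+x_2+2x_3-x_4=2$ for some Boolean $x_4$. Write one such equation for each gate, and one setting the acceptance bit to 1. Each residual has absolute value at most 3. Multiply the equations by distinct powers of 4 and add them. The sum holds only if every equation does, since the lowest nonzero residual would have to be divisible by 4.

This yields one equation $y(R)=y^*$ with $O(m)$-bit coefficients, where $m$ is linear in the circuit size. Its solutions are the accepting computations. Weight the relevant wires by powers of two so that $d(R)=2j$ and $c(R)=-j^2$.

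Choose a rational $t_0$ with $\ln(1+t_0)\in I$. Apply Lemma IV.1 with $Z=2^g-1$, $\kappa=\frac12$ and $\lambda_0=1+t_0/2$. Assume that the circuit accepts $j=Z$. Then

$$E(\lambda_z)=E_z-\psi\min_{j\text{ accepted}}(z-j)^2,\qquad E_z:=\tfrac12+(m+1)\pi+\psi'z+\psi z^2 .\tag{6}$$

We have $\frac12\le E_z\le E_Z=E(\lambda_Z)\le\frac12+\zeta$. Put $t_z=(\lambda_z-1)/E_z$, which equals $t_0+O(\zeta)$. For small $\zeta$, all the budgets $\varepsilon_z=\ln(1+t_z)$ lie in $I$. By (3) and (6), for integers $z$,

$$L(\varepsilon_z)\le\ln\lambda_z,\quad\text{with equality exactly when $z$ is accepted.}\tag{7}$$

**(b)** Let the circuit accept every $j$. Multiplication of $g$-bit integers has Boolean circuits of size $O(g\log g)$ [16]. Thus $b=O(g\log g)$ and $\omega=O(b)$.

By (7), a point $(A,B)$ that is optimal at $\varepsilon_z$ satisfies $A-\lambda_zB=E(\lambda_z)$. Suppose one point were optimal for two integers $z_1<z_2$. The line $A-\lambda B$ would then support the convex function $E$ at two places, so $E$ would be affine between them. But (6) has a kink at $z_1+\frac12$. Hence there are at least $2^g=2^{\Omega(b/\log b)}$ pieces.

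**(c)** Use a polynomial-size verifier for the $g$-bit instances of an NP-complete language, modified to accept $Z$. The resulting input depends only on $g$. Its summary, together with the true answer for the instance $Z$, is polynomial-size advice. By (7), one query decides any other instance. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

## Appendix C. Proof of Theorem V.1

Put $\theta=\eta/14$. We first treat a two-row input.

**Representative sets.** For an ordered pair of rows, let $p=u-h$ and $q=h-l$, and define $p',q'$ likewise. Consider the eight nonnegative sums

$$h(S),\quad p(S),\quad q(S^c),\quad l'(S),\quad q'(S),\quad p'(S^c),\quad (h-h')^+(S),\quad (h'-h)^+(S).$$

We construct a family in which every $S$ has a *representative* $T$. Each of the eight sums for $T$ is within a factor $1+\theta$ of its value for $S$, and $u'(T)\le u'(S)$.

Arrange the columns in a balanced binary tree of depth $k=\lceil\log_2b\rceil$. At each node, the sums are restricted to the columns below it. A leaf keeps both subsets. An internal node forms all unions of one set from each child.

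Classify the unions by the eight sums, rounded on a geometric grid of ratio $1+\theta/(2k)$, with a separate class for zero. In each class, keep one set minimizing $u'$.

By induction, each level loses at most one grid factor in each sum and nothing in $u'$. The total factor is at most $e^{\theta/2}\le1+\theta$. There are $O(k\omega/\theta)^8$ classes, and a set is stored only through its nine sums. The time is therefore $\tilde O(b)$.

Do this for both orders of the rows, and record the points $(A(T),B(T))$ and $(0,0)$. They all belong to $\mathcal P$.

**Accuracy.** Fix a budget. Let $S$ attain $F$, and let $T$ represent it. By (1),

$$A(S)=h(S)+\min\{p(S),q(S^c)\},\qquad B(S)=\max\{l'(S),u'(S)-r'\}.$$

Hence $A(T)\ge A(S)/(1+\theta)$ and $B(T)\le(1+\theta)B(S)$. Write $F_T$ for the value of $T$ in (2).

If $F\ge1$, then $1+F_T\ge(1-2\theta)(1+F)$. This gives $F_T\ge(1-4\theta)F$.

If $F<1$, write $A-B=\Pi^+-\Pi^-$, where

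$$\Pi^+=(h-h')^+(S)+\min\{p(S),q(S^c)\}+\min\{q'(S),p'(S^c)\},\qquad \Pi^-=(h'-h)^+(S).$$

Let $S^-=\{i\in S:h'_i>h_i\}$. The table $P_K$ is admissible, so (2) applied in the opposite direction gives

$$\Pi^-\le F\,(\tau+h(S^-))\le F\,(\tau+A(S))=(1+F)\,(A-B)(S)\le2(A-B)(S).$$

Consequently,

$$(A-B)(T)\ge(1-\theta)\Pi^+-(1+\theta)\Pi^-\ge(1-5\theta)(A-B)(S).$$

Together with the bound on $B(T)$, this gives $F_T\ge(1-6\theta)F$.

**(a)** Process every pair of rows. Classify the recorded points by $B$ on a geometric grid of ratio $1+\theta$, again with a class for zero. In each class, keep a point maximizing $A-B$.

This leaves $O(\omega/\eta)$ points and loses one more factor $1+\theta$. Thus $\hat F\ge(1-7\theta)F\ge F/(1+\eta)$. Output $\hat L=\ln(1+(1+\eta)\hat F)$. By concavity of the logarithm, $L\le\hat L\le(1+\eta)L$.

**(b)** Let $L_1$ be the largest leakage of a two-row input formed by row 1 and another row. For every admissible $P$,

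$$\frac{1+tP_x(S)}{1+tP_{x'}(S)}=\frac{1+tP_x(S)}{1+tP_1(S)}\cdot\frac{1+tP_1(S)}{1+tP_{x'}(S)}.$$

Hence $L_1\le L\le2L_1$. Apply the procedure of (a) to these $a-1$ pairs with accuracy $\eta/2$, and double the estimate. Only row 1, the current row, the tree and the retained points are held in memory. ∎

## Appendix D. Proof of Theorem V.2

**Construction.** Choose a rational $\Gamma$ with $\ell_2/2<\ln\Gamma<\ell_1$. Then choose an integer $J\ge2$ such that

$$\Gamma+\frac{\Gamma^2}J\le e^{\ell_1},\qquad \frac{1+J\Gamma^2}{1+J}\ge e^{\ell_2}.$$

Put $C=J\Gamma^3/(\Gamma-1)$. Take two families $\mathcal U,\mathcal V$ of subsets of $[m]$, an integer $s\in[m]$, and an integer $t\ge Cm/s$. Set $\sigma=J/(ts)$.

- Each $U\in\mathcal U$ gives a row with entries $\sigma\Gamma^2$ on $U$ and $\sigma\Gamma$ on $[m]\setminus U$.
- Each $V\in\mathcal V$ gives a row with entries $\sigma$ on $V$ and $\sigma\Gamma$ on $[m]\setminus V$.

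One further column takes the remaining mass. Its entries lie in $[1/\Gamma,1]$, because $\sigma\Gamma^2m\le1-1/\Gamma$.

Let $W=\max|U\cap V|$. If $W\ge s$, a set of $s$ common columns gives $e^L\ge(1+J\Gamma^2)/(1+J)$.

Every ratio of two entries in a column is at most $\Gamma$, except for a $U$-row over a $V$-row on $U\cap V$. Hence $1+tP_x(S)\le\Gamma(1+tP_{x'}(S))+t\sigma\Gamma^2W$ for all $x,x',S$. It follows that

$$W\ge s\ \Rightarrow\ L\ge\ell_2,\qquad W\le s/J^2\ \Rightarrow\ L\le\ell_1.\tag{8}$$

**(a)** Choose $n$ random words of length $s=\lceil13J^2\ln n\rceil$ over $2J^2$ letters. By the Chernoff bound, two of them agree in more than $s/J^2$ positions with probability at most $e^{-s/(6J^2)}<n^{-2}$. So some choice has no such pair.

Regard each word as an $s$-element subset of $[m]$, where $m=2J^2s$. Take the constant $t=\lceil2CJ^2\rceil$.

Alice and Bob hold subsets of $[n]$. Alice forms $\mathcal U$ from the words indexed by her subset, and Bob forms $\mathcal V$ from those indexed by his. Each pads to $n$ rows with empty sets. By (8), the gap problem decides whether their subsets intersect.

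They can simulate a constant-pass algorithm by exchanging its memory $O(1)$ times. Randomized set disjointness needs $\Omega(n)$ bits of communication [17], and $a=2n$.

**(b)** We use the following case of [18, Theorem 1.5]. Under OVC, for families of $n$ subsets of $[m]$ with $m=\lceil\log^2n\rceil$, no $n^{2-\Omega(1)}$-time algorithm approximates $W$ within a constant factor.

Take $t=\lceil Cm\rceil$, and run the gap algorithm for every $s\in[m]$. Let $s^*$ be the largest $s$ for which it answers "$L\ge\ell_2$", or zero if there is none. By (8), $W\le s^*\le J^2W$. A gap algorithm with time $O(a^{2-\xi})$ would therefore contradict OVC. ∎

## Appendix E. Proof of Theorem VI.1

**(a)** Given a Subset Sum instance $(y,y^*)$, apply Lemma IV.1 with $\lambda_0=\lambda$, $\kappa=0$, $c=d=0$ and $Z=0$. Put $\Lambda=(\lambda-1)/((m+1)\pi)$, which is at least 1 for small $\zeta$.

If the instance has a solution, (5) gives $\varepsilon^*=\varepsilon_1:=\ln(1+\Lambda)=O(\log(mH))$. Otherwise,

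$$\varepsilon^*\ge\ln\Big(1+\Lambda+\frac\Lambda m\Big)\ge\varepsilon_1+\ln\Big(1+\frac1{2m}\Big)\ge\varepsilon_1+\frac1{3m}.$$

For $\eta<1/(1+3m\varepsilon_1)$, an $\eta$-calibration exceeds $\varepsilon_1$ exactly in the second case. Such an $\eta$ can be chosen inverse-polynomial in the input length.

**(b)** *Additive error.* For each ordered pair of rows, replace $u_i$ by $\min(u_i,l_i+r)$ and $l'_i$ by $\max(l'_i,u'_i-r')$. This changes neither the admissible rows nor $r,r'$, so (4) remains valid. Singletons now carry no penalty, and hence $v_i\le E(\lambda)$ for all $i$.

Consider the linear program

$$\max\ v\cdot s-\xi-\lambda\xi'\quad\text{subject to}\quad w\cdot s-\xi\le r,\quad w'\cdot s-\xi'\le r',\quad s\in[0,1]^b,\quad \xi,\xi'\ge0 .$$

It relaxes (4), and an optimal vertex has at most two fractional $s_i$. Rounding them down preserves feasibility and loses at most $2E(\lambda)$. The largest value $\bar E$ over all pairs thus satisfies $E(\lambda)\le\bar E\le3E(\lambda)$.

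Substituting $\bar E$ in (5) gives a budget in $[\varepsilon^*-\ln3,\varepsilon^*]$. This is an $\eta$-calibration whenever $\varepsilon^*\ge(\ln3)/\eta$.

*Smaller budgets.* Let $\varepsilon'=(1-\eta)\varepsilon^*$, and let $\tau'$ and $\tau^*$ correspond to $\varepsilon'$ and $\varepsilon^*$. For $B\in[0,1]$,

$$\frac{\tau'+B}{\tau^*+B}\ge\frac{\tau'+1}{\tau^*+1}=\frac{1-e^{-\varepsilon^*}}{1-e^{-\varepsilon'}}\ge1+\eta e^{-\varepsilon^*}.$$

By (2), $(1+\eta e^{-\varepsilon^*})F(\varepsilon')\le F(\varepsilon^*)=\lambda-1$.

Run Theorem V.1(a) with accuracy $\theta=\eta\,3^{-\lceil1/\eta\rceil}$. Take the largest budget with $(1+\theta)\hat F\le\lambda-1$. Each stored point imposes one linear inequality on $\tau$, so this budget is explicit. It is safe because $F\le(1+\theta)\hat F$.

If $\varepsilon^*\le(\ln3)/\eta$, then $\theta\le\eta e^{-\varepsilon^*}$, and this budget is at least $\varepsilon'$. Return the larger of the two safe budgets. The total time is $2^{O(1/\eta)}\mathrm{poly}(N)$.

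Finally, if $\varepsilon^*\le\varepsilon_{\max}$ is promised, any accuracy $\theta\le\eta e^{-\varepsilon_{\max}}$ suffices. The time is then $\mathrm{poly}(N,e^{\varepsilon_{\max}}/\eta)$, so the hardness in (a) requires growing budgets. ∎
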